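# The logarithmic bounds of matrix updates, why not for tensors?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n\times n$ instances of spectral norm at most one, multiplicative updates have regret $O(\sqrt{T\ln n})$ in $T$ trials against all weight matrices of nuclear norm at most one, and they can be kernelized. We show that no algorithm has such a bound when the matrices are replaced by tensors of order $r\ge3$. For every fixed $r$, the minimax regret is $\Omega(\sqrt{T(\ln n)^{e(r)}})$ once $T\ge(\ln n)^{e(r)}$, where $e(r)=\lfloor\log_2(4r/3)\rfloor$. Thus the logarithm is at least squared at order three, and no single power of it serves all orders. For order four we also construct $\Omega(\ln^2 n/\ln\ln n)$ fixed instances that are shattered with constant margin. Consequently, the $\sqrt{\ln n}$ bound for randomly signed sums of matrices fails at order four. Whether some power of $\ln n$ suffices for each fixed order remains open.

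**Keywords:** Multiplicative updates, kernelization, tensors, regret lower bounds, matrix concentration.

## 1. Introduction

Multiplicative updates are attractive because their bounds are logarithmic in the number of features. This property survives the step from vectors to matrices. If the instances are $n\times n$ matrices of spectral norm at most one, then the Matrix Exponentiated Gradient (EG) algorithm [TRW05] has regret $O(\sqrt{T\ln n})$, just as if they were diagonal. The phenomenon has been called the free matrix lunch [War07].

Warmuth, Kotłowski and Zhou [WKZ14] showed that the step to matrices also removes a weakness of these updates. The matrix version is rotation invariant and can therefore be kernelized. For positive semidefinite gains, they even replaced the dimension in the bound by the total rank of the instances.

It is natural to take another step. With $r$ feature maps, the instances become sums of outer products $x_1\otimes\cdots\otimes x_r$, and the parameter is a tensor of order $r$. Kernelizability is again an invariance, now under $r$ orthogonal matrices. It costs no regret, since the predictions can be averaged over these matrices. The question is whether any algorithm retains the logarithmic bound.

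We show that none does. Throughout, the instances are $n\times\cdots\times n$ tensors of spectral norm at most one, with no restriction on their rank. The comparators have nuclear norm at most one.

Our first result (Theorem 2.8) is that for fixed $r$ and $T\ge(\ln n)^{e(r)}$, every algorithm has worst-case regret at least
$$c_r\sqrt{T(\ln n)^{e(r)}},\qquad e(r)=\lfloor\log_2(4r/3)\rfloor .$$
The exponent is 1 for matrices, 2 for order three, 3 for order six, and so on. If the order may grow, then no bound of the form $\sqrt T$ times a polynomial in the logarithm of the number of features is possible (Corollary 2.9).

These bounds use instances that depend on earlier labels. Our second result (Theorem 3.1) shows that from order four on, the logarithmic bound fails even without this freedom. There are $\Omega(\ln^2n/\ln\ln n)$ instances on which rank one tensors realize every labeling with margin $1/14$. For matrices, at most $O(\ln n)$ instances can have this property. The failure therefore extends to batch learning and to concentration inequalities.

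We do not determine the minimax regret for any $r\ge3$. A matching upper bound is proved only for the depth of mistake trees in a restricted class (Proposition 4.2).

### Relationship to previous work

For $n\times n$ matrices $X_i$ and independent random signs $s_i$, the counterpart of the Matrix EG bound is
$$\mathbb E\Big\|\sum_i s_iX_i\Big\|\le C\sqrt{\ln n}\,\Big(\sum_i\|X_i\|^2\Big)^{1/2}.\tag{1.1}$$
It goes back to Tomczak-Jaegermann [TJ74]. Related logarithmic bounds hold for quantum random access codes [Nay99] and for online learning of quantum states [ACH+18].

Finding the right factor in (1.1) for tensors, known as the type 2 constant of the injective norm, is an open problem. Bandeira et al. [BGJ+25] bound it by $n^{1/2-1/(2r)}$ up to logarithms; see also [AA25]. The only earlier lower bound we know is the factor $\sqrt{\ln n}$ inherited from matrices, and the same holds for the online problem.

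Briët, Naor and Regev [BNR12] obtained much larger shattered sets from locally decodable codes. They measure the three arguments of the tensor in $\ell_{p_i}$ norms with $\sum_i1/p_i\le1$. This excludes the Euclidean case, which is the one relevant to kernels.

Several of our ingredients are known. Mistake trees and their conversion to regret come from [BPS09, RST15]. Lemma 2.4 is a routine statement of Dvoretzky type, in the spirit of [FLM77, HLW06]. Section 3 uses matching vectors built from Euclidean distances [DGY11] and random Pauli matrices [Liu11]. It also uses a compression argument like those of [FW95, Aar05], and a count of subspaces reminiscent of [BLL+19].

### Why the matrix argument breaks

Informally, the matrix bound holds for the following reason. Each unpredictable label costs the adversary a constant amount of von Neumann entropy, and only $\ln n$ is available. For example, the label may confine the hidden unit vector $w$ to half of the remaining dimensions.

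However, there are matrices $A_1,\dots,A_N$, with $N$ a power of $n$, such that the vector $(w'A_jw)_j$ can be set close to any unit vector $y$ by giving up only a constant factor in dimension. A linear function of $ww'$ learns little about $y$. A function of higher degree can play an entire game with $y$ as the hidden vector. Afterwards the adversary starts again in the remaining subspace, and it can do so $\Omega(\ln n)$ times.

### Outline of the paper

Section 2 proves the online lower bounds. Section 3 constructs the fixed shattered set. Section 4 draws consequences for rank bounds, regularizers and concentration, and Section 5 lists open problems. The appendix proves the random matrix lemma.

## 2. Lower bounds via nested eigenspaces

A prime denotes the transpose, and $\|\cdot\|_F$ is the Frobenius norm. We view a tensor $X$ of order $r$ as an $r$-linear form on $\mathbb R^n$. Its spectral norm $\|X\|$ is the maximum of $X(u_1,\dots,u_r)$ over Euclidean unit vectors. The dual norm is the nuclear norm $\|\cdot\|_*$. Its unit ball is the convex hull of the products $u_1\otimes\cdots\otimes u_r$ of unit vectors.

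**Definition 2.1.** *In trial $t=1,\dots,T$ the learner receives a tensor $X_t$ with $\|X_t\|\le1$ and predicts $\hat\ell_t\in[-1,1]$. It then receives a label $\ell_t\in\{\pm1\}$ and loses $|\ell_t-\hat\ell_t|=1-\ell_t\hat\ell_t$. Its* regret *against the nuclear norm ball is*
$$\Big\|\sum_t\ell_tX_t\Big\|-\sum_t\ell_t\hat\ell_t .$$
*We write $\mathrm{Reg}(r,n,T)$ for the infimum of the worst-case expected regret over all algorithms.*

The algorithm may be randomized, and it need not be linear or kernelizable.

**Definition 2.2.** *An $(r,n,\gamma)$*-tree *of depth $L$ assigns an $r$-linear form $X_\sigma$ on $\mathbb R^n$ with $\|X_\sigma\|\le1$ to every sign string $\sigma$ of length less than $L$. For every $s\in\{\pm1\}^L$ there must be unit vectors $u_1,\dots,u_r$, called the* witness *of $s$, such that*
$$s_t\,X_{s_1\dots s_{t-1}}(u_1,\dots,u_r)\ge\gamma\qquad(t=1,\dots,L).$$

We call $\gamma$ the margin. Trees of depth one and margin one always exist. A tree can be truncated to a smaller depth. Its dimension can be raised by composing with orthogonal projections, and its order can be raised by tensoring with a fixed unit vector.

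**Lemma 2.3.** *If there is an $(r,n,\gamma)$-tree of depth $L$, then $\mathrm{Reg}(r,n,T)\ge\frac\gamma2\sqrt{T\min\{L,T\}}$.*

*Proof.* By truncation, assume $L\le T$. Draw all labels independently and uniformly, so that $\mathbb E\sum_t\ell_t\hat\ell_t=0$. Form $L$ blocks of $b=\lfloor T/L\rfloor$ trials, and present the zero tensor in the leftover trials. In block $i$, present $X_{s_1\dots s_{i-1}}$ and let $s_i$ be the sign of the sum of the block's labels, breaking ties arbitrarily.

The witness of $s$ gains at least $\gamma$ times the absolute value of each block sum. By Khintchine's inequality, its expected gain is at least $\gamma L\sqrt{b/2}\ge\frac\gamma2\sqrt{LT}$. □

All trees of this section are built from the following matrices. The proof is in Appendix A.

**Lemma 2.4.** *Let $0<\varepsilon<1$, and let $K\ge801/\varepsilon^2$ and $k\ge N\ge1$ be integers. There are symmetric matrices $A_1,\dots,A_N$ of dimension $M=Kk$ such that, with $A(y)=\sum_jy_jA_j$:*

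*(a) $\|A(y)\|\le1$ for every unit vector $y\in\mathbb R^N$.*

*(b) For every unit $y$ there is a $k$-dimensional subspace $H(y)$ whose unit vectors $w$ satisfy $w'A(y)w\ge1-\varepsilon$.*

*(c) If $k\ge N^5$, then $\sum_j\|P'A_jQ\|_F^2\le2^{11}R^{5/4}$ for all $R\ge1$ and all $P,Q\in\mathbb R^{M\times R}$ of spectral norm at most one.*

Define the bilinear map $B(u,v)=(u'A_jv)_{j\le N}$. Since $y'B(u,v)=u'A(y)v$, parts (a) and (b) give
$$\|B(u,v)\|\le\|u\|\|v\|,\qquad\|B(w,w)-y\|\le\sqrt{2\varepsilon}\ \text{ for unit }w\in H(y).\tag{2.1}$$

### Instances of order three:

By (2.1), the form $\sum_j\pm(u'A_jv)(\tilde u'A_j\tilde v)$ has norm at most one for all choices of signs. It has order four. To reach order three, we let the three arguments be matrices and arrange them in a cycle.

**Lemma 2.5.** *If the $A_j$ are symmetric and satisfy (a) and the inequality in (c), then all $U,V,W\in\mathbb R^{M\times M}$ satisfy*
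$$\sum_j|\mathrm{tr}(UA_jVA_jWA_j)|\le2^{16}\|U\|_F\|V\|_F\|W\|_F .$$

*Proof.* Assume that the three Frobenius norms are at most one. Write $f_j(U,V,W)$ for the trace, which is invariant under cyclic shifts of its arguments. In Part 1 we treat a single scale of singular values, and in Part 2 we sum over the scales.

*Part 1.* Suppose that all three matrices have spectral norm at most $R^{-1/2}$, and that $W$ has rank at most $R\le M$. Write $W=R^{-1/2}PQ'$, with $P,Q\in\mathbb R^{M\times R}$ of spectral norm at most one. Since $\|A_j\|\le1$,
$$|f_j(U,V,W)|=R^{-1/2}\big|\mathrm{tr}\big((Q'A_jU)A_j(VA_jP)\big)\big|\le R^{-1/2}\|Q'A_jU\|_F\|VA_jP\|_F .$$

We have $\sum_j\|VA_jP\|_F^2=\mathrm{tr}(V'V\,\Gamma)$, where $\Gamma=\sum_jA_jPP'A_j\succeq0$. The matrix $V'V$ has trace at most one and eigenvalues at most $1/R$. Hence this trace is at most $1/R$ times the sum of the $R$ largest eigenvalues of $\Gamma$. By (c), it is at most $2^{11}R^{1/4}$.

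The same bound holds for $\sum_j\|Q'A_jU\|_F^2$. By Cauchy–Schwarz,
$$\sum_j|f_j(U,V,W)|\le2^{11}R^{-1/4}.$$

*Part 2.* Order the singular values of $U$ decreasingly. Let $U_i$ be the part of its singular value decomposition with indices in $[2^i,2^{i+1})$, for $i\ge0$, and let $U_{\ge i}$ and $U_{>i}$ be the corresponding tail sums. These three matrices have spectral norm at most $2^{-i/2}$, and $U_i$ has rank at most $2^i$. Decompose $V$ and $W$ in the same way. By telescoping,
$$f_j(U,V,W)=\sum_i\big[f_j(U_i,V_{\ge i},W_{\ge i})+f_j(U_{>i},V_i,W_{\ge i})+f_j(U_{>i},V_{>i},W_i)\big].$$
After a cyclic shift, Part 1 applies to each term with $R=2^i$. The total is at most $3\cdot2^{11}/(1-2^{-1/4})<2^{16}$. □

**Theorem 2.6.** *For every integer $p\ge1$ there is a $(3,2^{42p},2^{-17})$-tree of depth $p^2$.*

*Proof.* Set $N=2^p$, $\varepsilon=1/8$ and $K=2^{16}$. We show by induction on $i$ that for $M=K^iN^5$ there is a tree of depth $ip$ and margin $2^{-17}$ on the Euclidean space $\mathbb R^{M\times M}$. All its witnesses will have the form $(ww',ww',ww')$ with $\|w\|=1$. The case $i=p$ is the theorem, since then $M^2=2^{42p}$. The case $i=0$ is trivial.

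For $i\ge1$, apply Lemma 2.4 with $k=K^{i-1}N^5$, and index the matrices by $j\in\{\pm1\}^p$. At every node of level $t=1,\dots,p$, use
$$X_t(U,V,W)=2^{-16}\sum_j j_t\,\mathrm{tr}(UA_jVA_jWA_j).$$
By Lemma 2.5, $\|X_t\|\le1$.

Let $s\in\{\pm1\}^p$ be the first $p$ signs of a path. Let $E$ be an isometry from $\mathbb R^k$ onto the subspace that (b) provides for the matrix $A_s$. Below $s$, attach the tree for $i-1$, with each argument composed with the contraction $U\mapsto E'UE$. Its witnesses become triples $(ww',ww',ww')$ with $w$ in the range of $E$.

It remains to check the first $p$ levels for such a $w$. The numbers $b_j=w'A_jw$ satisfy $b_s\ge7/8$ and $\sum_jb_j^2\le1$. Therefore
$$2^{16}s_tX_t(ww',ww',ww')\ge b_s^3-\sum_{j\ne s}|b_j|^3\ge\Big(\frac78\Big)^3-\Big(\frac{15}{64}\Big)^{3/2}>\frac12.\qquad\square$$

### Instances of higher order:

The previous proof only stored basis vectors in $B(w,w)$. Storing the witnesses of another tree multiplies the depth.

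**Theorem 2.7.** *Suppose there is an $(r,N,\gamma)$-tree of depth $L$. Let $0<\delta<\gamma\le1$, and let $K\ge(8r/\delta)^4$ be an integer. Then for every integer $p\ge0$ there is a $(2r,K^pN,\gamma-\delta)$-tree of depth $pL$.*

*Proof.* We construct the trees by induction on $p$, with witnesses of the form $(w_1,w_1,\dots,w_r,w_r)$. The case $p=0$ is trivial.

For $p\ge1$, apply Lemma 2.4 with $k=K^{p-1}N$ and $\varepsilon=\delta^2/(2r^2)$. This is allowed because $801/\varepsilon^2\le(8r/\delta)^4$. If $X_\sigma$ are the forms of the given tree, use
$$Y_\sigma(u_1,v_1,\dots,u_r,v_r)=X_\sigma\big(B(u_1,v_1),\dots,B(u_r,v_r)\big)$$
on the first $L$ levels. By (2.1), $\|Y_\sigma\|\le1$.

Let $s\in\{\pm1\}^L$ have the witness $(y_1,\dots,y_r)$ in the given tree. Let $E_i$ be an isometry from $\mathbb R^k$ onto $H(y_i)$. Below $s$, attach the tree for $p-1$, with its $i$th pair of arguments composed with $E_i'$. Its witnesses now satisfy $w_i\in H(y_i)$.

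By (2.1), $\|B(w_i,w_i)-y_i\|\le\delta/r$. Replacing the arguments one at a time gives
$$|Y_\sigma(w_1,w_1,\dots,w_r,w_r)-X_\sigma(y_1,\dots,y_r)|\le\delta .$$
Hence these witnesses have margin $\gamma-\delta$ on the first $L$ levels as well. □

**Theorem 2.8.** *For every $r\ge2$ there is $c_r>0$ such that for all $n\ge2$ and $T\ge1$,*
$$\mathrm{Reg}(r,n,T)\ge c_r\min\Big\{T,\sqrt{T(\ln n)^{e(r)}}\Big\},\qquad e(r)=\lfloor\log_2(4r/3)\rfloor .$$

*Proof.* By Lemma 2.3, it suffices to find trees of depth $\Omega((\ln n)^{e(r)})$ whose margin depends only on $r$. Trees of depth one take care of small $n$.

For $r=2$, apply Theorem 2.7 to a $(1,1,1)$-tree of depth one. For $r=3$, use Theorem 2.6.

Given trees of depth $\Omega((\ln n)^a)$ and margin $\gamma$ at some order, apply Theorem 2.7 with $\delta=\gamma/2$, $N=\lfloor\sqrt n\rfloor$ and $p=\lfloor\ln n/(2\ln K)\rfloor$. This gives depth $\Omega((\ln n)^{a+1})$ at twice the order. Thus order $3\cdot2^j$ has exponent $j+2$. For general $r\ge3$, take $j=\lfloor\log_2(r/3)\rfloor$ and raise the order to $r$. □

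The constants can also be tracked as the order grows.

**Corollary 2.9.** *For an integer $j\ge1$, let $r=2^j$ and $n=2^{16j^2r}$, and let $F=n^r$ be the number of features. For all $T\ge2^{j^2}$,*
$$\mathrm{Reg}(r,n,T)\ge\tfrac14\sqrt T\,(\log_2F)^{j/12}.$$

*Proof.* Start from a $(1,1,1)$-tree of depth one. Apply Theorem 2.7 $j$ times, with $\delta=1/(2j)$, $p=2^j$ and $K=2^{16j}\ge(8j2^j)^4$. The result is an $(r,n,1/2)$-tree of depth $2^{j^2}$. Now use Lemma 2.3 and $\log_2F=16j^24^j\le2^{6j}$. □

## 3. Lower bounds via a fixed set of instances

In Section 2, each family of matrices was placed in a subspace determined by the earlier labels. We now choose all families in advance.

**Theorem 3.1.** *There is $c>0$ such that for all sufficiently large $n$ there are $m\ge c\ln^2n/\ln\ln n$ tensors $X_1,\dots,X_m$ of order four on $\mathbb R^n$, with $\|X_i\|\le1$ and the following property. For every $s\in\{\pm1\}^m$, some unit vector $w$ satisfies*
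$$s_iX_i(w,w,w,w)\ge1/14\qquad\text{for all }i.$$

Within a family, the matrices must exclude each other, in the sense that $\sum_a(w'A_aw)^2$ is bounded. Across families, many choices of one matrix each must share an eigenvector. We obtain both properties from finite fields.

Let $D$ be a power of two, and index the basis of $\mathbb R^D$ by binary vectors $z$. For binary vectors $\alpha,\beta$, define $S_{\alpha,\beta}e_z=(-1)^{\beta\cdot z}e_{z+\alpha}$. These $D^2$ orthogonal matrices form an orthogonal basis of $\mathbb R^{D\times D}$. Two of them commute iff $\alpha\cdot\tilde\beta+\tilde\alpha\cdot\beta=0$ over $\mathbb F_2$.

The matrices with $\alpha\cdot\beta=0$ are symmetric, and there are at least $D^2/2$ of them. We call a uniformly chosen one a *random Pauli matrix* $S$. For any positive semidefinite $\mu$ of trace at most one, Parseval's identity gives
$$\mathbb E\,\mathrm{tr}(\mu S)^2\le2/D.\tag{3.1}$$

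We also need the basic inequality of Matrix EG [TRW05]. For a density matrix $\rho$ and a symmetric $H$, let $\Phi(H)=\ln\mathrm{tr}\,e^H-\mathrm{tr}(\rho H)$ and $\sigma=e^H/\mathrm{tr}\,e^H$. In dimension $n$, we have $\Phi\ge0$ and $\Phi(0)=\ln n$. The Golden–Thompson inequality and $e^z\le1+z+z^2$ for $|z|\le1$ give
$$\Phi(H+\theta A)-\Phi(H)\le\theta\,\mathrm{tr}((\sigma-\rho)A)+\theta^2\,\mathrm{tr}(\sigma A^2)\tag{3.2}$$
for symmetric $A$ with $\|A\|\le1$ and $0\le\theta\le1$.

**Lemma 3.2.** *Let $N\ge512$ be a power of two and let $0<\eta<1$. Let $P_1,\dots,P_N$ be orthogonal projections with $\|P_aP_b\|\le\eta$ for $a\ne b$. Put $A_a=P_a\otimes S_a$, where the $S_a$ are independent random Pauli matrices of dimension $D=N^5$, and let $n$ be the dimension of $A_a$.*

*With probability at least $1-2^{1-1/\eta}$, the following holds for every unit vector $w$. The $t$th largest of the numbers $|w'A_aw|$ is at most $2/t$ if $t\le1/\eta$, and at most $\sqrt{192\,\eta\ln n/t}$ if $t>1/\eta$.*

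*Proof.* For an index set $J$, the norm of $\sum_{a\in J}P_a$ equals that of the block matrix $(P_aP_b)_{a,b\in J}$. Since $A_a^2=P_a\otimes I$, it follows that
$$\Big\|\sum_{a\in J}A_a^2\Big\|\le1+|J|\eta.\tag{3.3}$$
Together with $|w'A_aw|\le w'A_a^2w$, this proves the bound for $t\le1/\eta$.

Now fix $1/\eta<t\le N$, and put $\tau=\sqrt{192\eta\ln n/t}$ and $\theta=\tau/(12\eta)$. In Part 1 we compress a violation of the bound into a short list. In Part 2 we show that such a list is unlikely to exist.

*Part 1.* Suppose there are a unit $w$, a set $J$ of size $t$ and signs $s_a$ with $s_aw'A_aw\ge\tau$ for all $a\in J$. By (3.3), $\tau\le2\eta$, so $\theta\le1$.

Take $\rho=ww'$ and start from $H=0$. Repeat the following step as long as at least $t/2$ indices $a\in J$ have $s_a\mathrm{tr}(\sigma A_a)\le\tau/2$. By (3.3), one of these indices has $\mathrm{tr}(\sigma A_a^2)\le2/t+\eta\le3\eta$. Add $\theta s_aA_a$ to $H$.

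By (3.2), each step lowers $\Phi$ by at least
$$\frac{\theta\tau}2-3\eta\theta^2=\frac{\tau^2}{48\eta}=\frac{4\ln n}t .$$
The process therefore stops after at most $t/4$ steps. At that point, at least $j=\lceil t/4\rceil$ indices that were never used satisfy $|\mathrm{tr}(\sigma A_a)|>\tau/2$.

*Part 2.* Fix a list of at most $j$ signed indices, and a set of $j$ indices outside the list. There are at most $(3N)^jN^j$ such choices. The matrix $\sigma$ built from the list is independent of the $S_a$ outside it.

For an index $a$ outside the list, $\mathrm{tr}(\sigma A_a)=\mathrm{tr}(\mu_aS_a)$, where $\mu_a$ is the partial trace of $(P_a\otimes I)\sigma(P_a\otimes I)$ over the first factor. Condition on the matrices in the list. By (3.1) and $\tau^2\ge N^{-2}$, the $j$ events $|\mathrm{tr}(\sigma A_a)|>\tau/2$ are independent, and each has probability at most $8N^2/D$.

A violation at $t$ thus has probability at most $(24N^4/D)^j\le16^{-j}\le2^{-t}$. Summing over $t>1/\eta$ completes the proof. □

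*Proof of Theorem 3.1.* Let $k$ be a large power of two, and let $q$ be a prime in $[k^6,2k^6]$. Put
$$d=k+2,\qquad N=k^k,\qquad\eta=q^{-1/2},\qquad L=\lfloor k/50\rfloor,\qquad n=q^dN^5 .$$
For large $k$, we have $\ln n\le13k\ln k$ and
$$\kappa:=192\,\eta\ln n\,\ln N\le1/4 .$$
Part 1 constructs $L$ families of matrices, Part 2 counts the compatible choices, and Part 3 defines the tensors.

*Part 1.* For $a\in\{0,\dots,k-1\}^k$, define nonzero vectors of $\mathbb F_q^d$ by
$$u_a=(1,a,\|a\|^2),\qquad v_a=(\|a\|^2,-2a,1).$$
Then $u_a\cdot v_b=\|a-b\|^2$. This integer is smaller than $q$, so it vanishes in $\mathbb F_q$ iff $a=b$. For $i=1,\dots,L$, draw independent uniform $g_i\in GL_d(\mathbb F_q)$, and put $u_{i,a}=(g_i')^{-1}u_a$ and $v_{i,a}=g_iv_a$. Within each family the dot products are unchanged.

Among the real functions on $\mathbb F_q^d$, let $P_{i,a}$ project onto those that are supported on $u_{i,a}^\perp$ and invariant under translation by $v_{i,a}$. If $a\ne b$, every line in direction $v_{i,b}$ meets $u_{i,a}^\perp$ exactly once. A function in the range of $P_{i,b}$ therefore has a $1/q$ fraction of its squared norm on that hyperplane. Hence $\|P_{i,a}P_{i,b}\|\le\eta$.

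Put $A_{i,a}=P_{i,a}\otimes S_{i,a}$, with independent random Pauli matrices of dimension $N^5$. The conclusion of Lemma 3.2 holds for all $L$ families, except with probability at most $2L\,2^{-k^3}$.

*Part 2.* Call $(a_1,\dots,a_L)$ *compatible* if $u_{i,a_i}\cdot v_{j,a_j}=0$ for all $i,j$ and the matrices $S_{i,a_i}$ commute. Fix a tuple and expose the families in order. Since $GL_d$ acts transitively on the orthogonal pairs of nonzero vectors, $(u_{i,a_i},v_{i,a_i})$ is a uniform such pair. Compatibility with the earlier families imposes three conditions:

- The uniform nonzero vector $v_{i,a_i}$ must lie in a subspace of codimension at most $i-1$. This has probability at least $q^{-i}$.
- The uniform nonzero vector $u_{i,a_i}\in v_{i,a_i}^\perp$ must lie in a subspace of codimension at most $i-1$ of that hyperplane. Since $i<d$, this also has probability at least $q^{-i}$.
- The index $(\alpha,\beta)$ of $S_{i,a_i}$ must lie in a binary subspace of codimension at most $i-1$. On this subspace, $1+\alpha\cdot\beta$ is a nonzero function of degree at most two, so it equals one on at least a quarter of the points. The probability is at least $2^{-i-1}\ge q^{-i}$.

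The expected fraction of compatible tuples is thus at least $q^{-3L^2}$. For large $k$, this is more than twice the failure probability of Part 1. We can therefore fix an outcome for which Lemma 3.2 holds in every family and the fraction is at least $q^{-3L^2}/2$.

Identify each index $a$ with a string of $h=k\log_2k$ signs $a(1),\dots,a(h)$. The compatible tuples form a subset of $\{\pm1\}^{Lh}$. Its size is at least $2^{Lh/2}$, because $3L^2\log_2q\le0.42\,Lh$. By the Sauer–Shelah lemma, it shatters a set of at least $Lh/10$ coordinates.

*Part 3.* For each shattered coordinate $(i,l)$, define
$$X_{i,l}(x,y,\tilde x,\tilde y)=\frac17\sum_aa(l)\,(x'A_{i,a}y)(\tilde x'A_{i,a}\tilde y).$$
Lemma 3.2 gives $\sum_a(w'A_{i,a}w)^2\le4\pi^2/6+\kappa<7$ for every unit $w$. Since the matrices are symmetric, $\|\sum_az_aA_{i,a}\|\le\sqrt7\|z\|$ for all $z$. Hence $\sum_a(x'A_{i,a}y)^2\le7$ for unit $x,y$, and $\|X_{i,l}\|\le1$ by Cauchy–Schwarz.

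For a compatible tuple, let $\phi$ be the normalized indicator function of the span of the $v_{i,a_i}$. It lies in the range of every $P_{i,a_i}$. Let $\psi$ be a common unit eigenvector of the $S_{i,a_i}$, and put $w=\phi\otimes\psi$. Then $(w'A_{i,a_i}w)^2=1$.

For $a\ne a_i$, we have $|w'A_{i,a}w|\le\|P_{i,a}\phi\|^2\le\eta^2$. Use this bound for the terms of rank at most $1/\eta$ in the decreasing order, and Lemma 3.2 for the others. This gives
$$\sum_{a\ne a_i}(w'A_{i,a}w)^2\le\eta^3+\kappa\le\frac12 .$$
Therefore $a_i(l)\,X_{i,l}(w,w,w,w)\ge1/14$, and every sign pattern on the shattered coordinates is realized.

We have obtained $\Omega(k^2\ln k)$ tensors in dimension at most $e^{13k\ln k}$. For an arbitrary large $n$, take the largest power of two $k$ with $13k\ln k\le\ln n$ and raise the dimension. □

## 4. Example applications

### Bounds in terms of the rank:

The algorithm EG$^+$ of [WKZ14] has a regret bound in which the dimension is replaced by the total rank $R$ of the instances, with leading term at most $O(\sqrt{T\ln R})$. For tensors, let the rank of an instance be the least number of outer products that sum to it. This number is at most $n^r$.

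Take $T=n$ in Theorem 2.8. For fixed $r$, every algorithm then has regret $\Omega(\sqrt{T(\ln R)^{e(r)}})$ on sequences of total rank at most $R=n^{r+1}$. So the problem of Definition 2.1 admits no bound $O(\sqrt{T\ln R})$ for $r\ge3$.

Instances of high rank are essential here. On rank one instances, Gradient Descent has regret $O(\sqrt T)$ at every order.

### Regularizers:

Matrix EG rests on a regularizer that is strongly convex in the nuclear norm and has range $\ln n$. No such function exists for tensors.

**Corollary 4.1.** *Fix $r\ge2$. Let $\Psi$ be a real function on the nuclear norm ball of order $r$ in dimension $n$, satisfying*
$$\Psi\Big(\frac{U+V}2\Big)\le\frac{\Psi(U)+\Psi(V)}2-\frac18\|U-V\|_*^2 .$$
*Then $\sup\Psi-\inf\Psi=\Omega((\ln n)^{e(r)})$.*

*Proof.* Take the tree from the proof of Theorem 2.8, with depth $L$ and margin $\gamma$. Let $W_\sigma$ be the average of the rank one witnesses below the node $\sigma$. It is the midpoint of $W_{\sigma+}$ and $W_{\sigma-}$. Testing with $X_\sigma$ shows that $\|W_{\sigma+}-W_{\sigma-}\|_*\ge2\gamma$. The average of $\Psi(W_\sigma)$ over a level therefore grows by at least $\gamma^2/2$ per level, and the range is at least $\gamma^2L/2$. □

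### Batch learning and concentration:

Draw instances uniformly from the tensors of Theorem 3.1, and label them by a random $s$. With at most $m/2$ examples, every learner misclassifies a new instance with probability at least $1/4$. Learning rank one tensors of order four with margin $1/14$ thus needs $\Omega(\ln^2n/\ln\ln n)$ examples.

Moreover, $\|\sum_is_iX_i\|\ge m/14$ for every choice of signs. For all orders $r\ge4$, the factor $C\sqrt{\ln n}$ in (1.1) must therefore be replaced by at least
$$c\,\frac{\ln n}{\sqrt{\ln\ln n}} .$$

This is close to a natural barrier. The type 2 constant of a normed space $E$ is at most $C\ln(1+\dim E)$ times the cotype 2 constant of its dual [Pis89]. A lower bound growing faster than $\ln n$ at a fixed order would thus show that the corresponding projective tensor product of Hilbert spaces fails to have cotype 2. See [BNR12] for this circle of questions.

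### A class for which the squared logarithm is exact:

Consider the cubic functions of an $n\times n$ density matrix given by
$$f(\rho)=\sum_{j=1}^Nc_j\,\mathrm{tr}(\rho A_j)^3,$$
where $N\le n^2$, $|c_j|\le1$, and the $A_j$ are symmetric with $\|A(y)\|\le\|y\|$. The matrices may differ from one function to the next. Define trees as before, with such functions at the nodes and density matrices as witnesses.

**Proposition 4.2.** *The largest depth of such a tree with margin $1/2$ is $\Theta(\ln^2n)$.*

*Proof.* The proof of Theorem 2.6, without the factor $2^{-16}$, gives depth $p^2$ for $n=2^{21p}$.

For the upper bound, take a path $s$ of length $L$ with witness $\rho$. Start from $H=0$, with $\sigma$ as in (3.2). At the $t$th node, as long as some $j$ has $|\mathrm{tr}((\rho-\sigma)A_j)|>1/8$, add $\pm A_j/16$ to $H$, using the sign of this trace. By (3.2), there are at most $256\ln n$ updates on the entire path.

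The vectors $(\mathrm{tr}(\rho A_j))_j$ and $(\mathrm{tr}(\sigma A_j))_j$ have Euclidean norm at most one, and $|b^3-\tilde b^3|\le\frac32|b-\tilde b|(b^2+\tilde b^2)$. After the updates at the node, we thus have $|f(\rho)-f(\sigma)|\le3/8$, and $f(\sigma)$ has sign $s_t$.

The path can therefore be reconstructed, node by node, from the list of updates $(t,j,\pm)$. Hence $2^L\le(2n^2L+1)^{256\ln n}$, which gives $L=O(\ln^2n)$. □

## 5. Conclusion

For instances bounded in spectral norm, the bound $O(\sqrt{T\ln n})$ of the kernelizable matrix updates cannot be attained at any order above two. The power of the logarithm is at least two at order three, and it grows without bound with the order. From order four on, nearly the square of the logarithm is needed even for independent examples.

The main open problem is whether, for every fixed order, the regret is at most $\sqrt T$ times some power of $\ln n$. By Theorem 2.8, such a power has to depend on the order. It is also open whether Theorem 3.1 holds at order three, and whether fixed sets of instances can exceed $\ln^2n$ at some higher order.

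## A. Proof of Lemma 2.4

We use three standard facts [Ver18]. In a $d$-dimensional normed space, the unit sphere and the unit ball have $\xi$-nets of size at most $(1+2/\xi)^d$. The maximum absolute value of a quadratic form on the Euclidean sphere is at most twice its maximum on a $\frac14$-net. The maximum of a seminorm on a unit ball is at most twice its maximum on a $\frac12$-net.

Let $m=M-k\ge800k/\varepsilon^2$, and let $G_1,\dots,G_N\in\mathbb R^{m\times k}$ have independent standard Gaussian entries. Put $G(y)=\sum_jy_jG_j$ and
$$A_j=\frac1{\sqrt{(1+\varepsilon)m}}\begin{pmatrix}0&G_j'\\G_j&0\end{pmatrix}.$$

*Proof of (a) and (b).* The function $\Delta(y,u)=\|G(y)u\|^2/m-\|y\|^2\|u\|^2$ is a quadratic form in each argument. For fixed unit $y$ and $u$, the vector $G(y)u$ is standard Gaussian. The chi-square tail bound gives
$$\Pr(|\Delta(y,u)|>\varepsilon/4)\le2e^{-m\varepsilon^2/128}.$$

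Take a union bound over two $\frac14$-nets. Except with probability $2\cdot81^ke^{-6.25k}<1/3$, we have $|\Delta|\le\varepsilon$ for all unit $y$ and $u$. For every unit $y$, all $k$ singular values of $G(y)/\sqrt{(1+\varepsilon)m}$ then lie in $[1-\varepsilon,1]$. The nonzero eigenvalues of $A(y)$ are these numbers and their negatives. This proves (a), and (b) holds with $H(y)$ the positive eigenspace.

*Proof of (c).* For $P\in\mathbb R^{m\times R}$ and $Q\in\mathbb R^{k\times R}$ of spectral norm at most one, put
$$g(P,Q)=\Big(\sum_j\|P'G_jQ\|_F^2\Big)^{1/2}.$$
This is a 1-Lipschitz function of the Gaussian entries, with mean at most $R\sqrt N$. It exceeds $R\sqrt N+3\sqrt{RM}$ with probability at most $e^{-4.5RM}$.

It is also a seminorm in each of $P$ and $Q$, and two $\frac12$-nets contain at most $5^{RM}$ pairs. Except with probability $\sum_{R\ge1}e^{-2RM}<1/3$, we therefore have
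$$g(P,Q)\le4\big(R\sqrt N+3\sqrt{RM}\big)\qquad\text{for all }R,P,Q.$$
Fix an outcome for which this bound, (a) and (b) all hold.

If $R\le N^4$, then $RN\le M$, so $g\le16\sqrt{RM}$. Split the two $M\times R$ matrices in (c) into their blocks of $k$ and $m$ rows. The triangle inequality gives
$$\sum_j\|P'A_jQ\|_F^2\le\frac{(32\sqrt{RM})^2}m\le2^{11}R .$$
If $R>N^4$, each summand is at most $R$ by (a), so the sum is at most $NR\le R^{5/4}$. □
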